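# A Projection Proof of the Error Bounds for the Natural Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** The natural adaptive lasso of Wang, Kong and Wang estimates the error variance of a sparse linear model by the optimal value of a weighted lasso problem. Their main result bounds the distance between this value and the oracle variance estimator, and rests on a theorem about the uniqueness, support and accuracy of the adaptive lasso. We derive both theorems from one elementary inequality: projecting the fitted vector onto the span of the true predictors lowers the objective. The proof uses no subgradients, optimality conditions or dual certificates, and the variance bound no longer depends on a convergence rate for the coefficients. We also show that the accompanying mean squared error bound is false as printed, and we prove a corrected version by the same method.

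**Keywords:** high-dimensional linear model; variance estimation; natural adaptive lasso; orthogonal projection; mean squared error bound

**MSC:** 62F10; 62J05; 62J07

## 1. Introduction

Let $y=X\beta^*+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is a fixed design whose columns satisfy $\|X_j\|_2^2\le n$, the vector $\beta^*$ is sparse, and $\varepsilon\sim N(0,\sigma^2I_n)$. The dimension $p$ may be much larger than $n$. Confidence intervals and model selection criteria both require an estimate of $\sigma^2$. The benchmark for such an estimate is the oracle estimator $\|\varepsilon\|_2^2/n$.

Wang, Kong and Wang [1] introduced the natural adaptive lasso estimator (NALE). Their main result, Theorem 3 of [1], places it within an explicit distance $b_n$ of the oracle with high probability. Most of the work lies in their Theorem 1, which states that the adaptive lasso has a unique solution, selects no irrelevant predictor and has $\ell_2$ error at most $a_n$. We prove both results from first principles, with the same $a_n$ and $b_n$ and slightly weaker hypotheses.

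Two qualifications are needed, and Section 4 shows that neither can be avoided. First, the confidence level $1-e^{-L}$ in [1] is valid for each fixed $L$ and all large $n$, but when $L$ grows with $n$ the failure probability of the initial estimator must be counted. Second, the mean squared error bound in Theorem 4 of [1] requires correction. The asymptotic normality of the coefficients is a separate question, which we do not treat.

### 1.1. Literature Review

Yu and Bien [2] penalized the Gaussian likelihood in its natural parameters. They identified the resulting variance estimator with the optimal value of the lasso, and bounded it above by evaluating the objective at $\beta^*$. We use both ideas. Ref. [1] added adaptive weights [3], with conditions modeled on those of Fan, Fan and Barut [4]. Our bounds on the weights are the ones used in [1]. The proof there locates a restricted minimizer, checks the optimality conditions of Fan and Lv [5], and then converts the coefficient error into a variance error.

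The standard short route to support recovery is the primal–dual witness method of Wainwright [6]; see also Tropp [7] and, for the weighted lasso, [8]. It remains in use in recent work [9,10]. One takes a subgradient from the restricted problem, extends it to the other coordinates, checks strict dual feasibility, and then shows that this excludes other minimizers. Van de Geer and Bühlmann [11] work instead with the optimality conditions of the full problem. When the weights vanish on the true support, Fan, Xue and Zou [12] identify the solution with oracle least squares, but the theorems of [1] allow nonzero weights there.

Two earlier arguments compare objective values, as ours does. Fan and Li [13] delete the irrelevant coordinates, which lowers their objective in a small neighborhood of $\beta^*$. The closest precedent is Tropp's analysis of noiseless basis pursuit [14], which applies the pseudoinverse of the true columns to a competing representation and compares $\ell_1$ norms. We apply that same map to the noisy penalized objective. The resulting sufficient condition is of the familiar irrepresentable type, and the projected noise variables already occur in [6]. Our contribution is the direct proof and its use for the variance.

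### 1.2. Notation and Outline

Let $S$ be the support of $\beta^*$, let $N$ be its complement, and let $s=|S|$, with $1\le s<p$. Subscripts select coordinates, columns or blocks, and $\circ$ is the coordinatewise product. Put
$$G=\frac1nX^TX,\qquad \mu=\|G_{NS}\|_{2,\infty}=\max_{j\in N}\|G_{Sj}\|_2 .$$
We write $P$ for the orthogonal projection onto the column space of $X_S$. The quantities $\lambda_n$ and $c_{\min}$ of [1] are abbreviated to $\lambda$ and $c$.

Section 2 recalls the estimator, and Section 3 states the results. Section 4 contains two counterexamples, and Section 5 compares the proof with earlier ones. The conditions and all remaining proofs are in Section 6.

## 2. Natural Adaptive Lasso (NAL)

Let $q:[0,\infty)\to[0,\infty)$ be the derivative of a folded-concave penalty, with $q_0=q(0)=q(0+)$. Given an initial estimator $\widetilde\beta$, which may depend on the same data, define
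$$w_j=q(|\widetilde\beta_j|),\qquad w_j^*=q(|\beta_j^*|).$$
The NALE is $(\widehat\beta,\widehat\sigma^2)=(\widehat\theta/\widehat\phi,\,1/\widehat\phi)$, where $(\widehat\theta,\widehat\phi)$ minimizes
$$-\frac12\log\phi+\frac{\phi\|y\|_2^2}{2n}-\frac{y^TX\theta}{n}+\frac{\|X\theta\|_2^2}{2n\phi}+\lambda\|w\circ\theta\|_1 \tag{1}$$
over $\theta\in\mathbb R^p$ and $\phi>0$. The adaptive lasso objective is
$$F(\beta)=\frac1n\|y-X\beta\|_2^2+2\lambda\|w\circ\beta\|_1. \tag{2}$$

## 3. Asymptotic Properties

We begin with the link between (1) and (2), which is due to [1,2].

**Proposition 1.** *A pair $(\widehat\beta,\widehat\sigma^2)$ is a NALE if and only if $\widehat\beta$ minimizes $F$ and $\widehat\sigma^2=F(\widehat\beta)>0$.*

We also set $\widehat\sigma^2=\inf F$ in the degenerate case where (1) has no minimizer.

When $G_{SS}$ is invertible, define $\Pi\beta\in\mathbb R^p$ by
$$(\Pi\beta)_S=\beta_S+G_{SS}^{-1}G_{SN}\beta_N,\qquad(\Pi\beta)_N=0 .$$
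Thus $X\Pi\beta=PX\beta$. The noise enters through the vector $z$ with coordinates
$$z_j=\frac1nX_j^T\varepsilon\quad(j\in S),\qquad z_j=\frac1nX_j^T(I-P)\varepsilon\quad(j\in N). \tag{3}$$

**Lemma 1.** *Suppose that $\lambda_{\min}(G_{SS})\ge c>0$. For any nonnegative weights and every $\beta\in\mathbb R^p$,*
$$F(\beta)-F(\Pi\beta)\ge2\gamma\|\beta_N\|_1,\qquad\text{where}\quad \gamma=\lambda\min_{j\in N}w_j-\frac{\lambda\mu\|w_S\|_2}{c}-\|z_N\|_\infty. \tag{4}$$
*Moreover,*
$$-\frac1n\|P\varepsilon\|_2^2\ \le\ \widehat\sigma^2-\frac1n\|\varepsilon\|_2^2\ \le\ 2\lambda\|w\circ\beta^*\|_1, \tag{5}$$
*where the upper bound always holds and the lower bound holds when $\gamma\ge0$.*

The lemma is deterministic, so dependence between the weights and the noise causes no difficulty.

### 3.1. Adaptive Lasso

Let $C_1,L>0$, and let $C_2,C_3,c$ be the constants in Conditions 1–3 of Section 6. As in [1], take
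$$t=\sqrt{\frac{2\log p+2L}{n}},\qquad\lambda=4C_1\sigma t,\qquad r=C_2\sqrt{\frac{s\log p}{n}}, \tag{6}$$
$$a_n=C_4\left\{\sqrt s\,t+2\lambda\left(\|w_S^*\|_2+C_3r\right)\right\}. \tag{7}$$
In [1], $C_4$ is an unspecified large constant. Here it may be any constant satisfying
$$C_4\ge\max\left\{C_2,\ \frac2c,\ \frac{2\sigma}{c},\ \frac{\sigma}{C_1c}\right\}. \tag{8}$$
Finally, let $\delta_n=\mathbb P(\|\widetilde\beta-\beta^*\|_2>r)$. Condition 1 says that $\delta_n\to0$.

**Theorem 1** (Theorem 1 of [1]). *Assume Conditions 1–3, (6)–(8) and $q_0>C_1^{-1}$. There is an event $\mathcal E$ with*
$$\mathbb P(\mathcal E)\ge1-\tfrac34e^{-L}-\delta_n$$
*on which $F$ has a unique minimizer $\widehat\beta$, and this minimizer satisfies $\widehat\beta_N=0$ and $\|\widehat\beta-\beta^*\|_2\le a_n$. In particular, $\mathbb P(\mathcal E)\ge1-e^{-L}$ whenever $\delta_n\le e^{-L}/4$, and hence for every fixed $L$ and all large $n$.*

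The hypothesis $q_0>C_1^{-1}$ is the hypothesis $\min_{j\in N}w_j^*>C_1^{-1}$ of [1]. The further assumption $s(\log p+L)/n\to0$ made there is not needed.

### 3.2. Error Bounds of NALE

**Theorem 2** (Theorem 3 of [1]). *Under the hypotheses of Theorem 1, on the same event $\mathcal E$,*
$$\left|\widehat\sigma^2-\frac1n\|\varepsilon\|_2^2\right|\le b_n:=2\lambda\max\left\{C_3a_n\|\beta^*\|_1+\|w^*\circ\beta^*\|_1,\ \sqrt s\,a_n\right\}. \tag{9}$$

If $w_S=0$, as happens for SCAD weights with sufficiently strong signals, the upper bound in (5) vanishes. The proof then gives $2\lambda\sqrt s\,a_n$ in place of $b_n$, which is the bound in Corollary 2 of [1].

We next state the corrected mean squared error bound.

**Theorem 3.** *Assume the hypotheses of Theorem 1 with $L=(M-1)\log p$, where $M>1$. Put $K_n=10\sigma^4+4\lambda^2q_0^2\|\beta^*\|_1^2$. Then*
$$\mathbb E\left(\widehat\sigma^2-\frac1n\|\varepsilon\|_2^2\right)^2\le\left(1+\frac1{2\log p}\right)b_n^2+K_n\delta_n. \tag{10}$$
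*If also $K_n\delta_n\le(M-1)b_n^2/2$, then*
$$\mathbb E\left(\frac{\widehat\sigma^2}{\sigma^2}-1\right)^2\le\left[\left(M+\frac{p^{1-M}}{\log p}\right)^{1/2}\frac{b_n}{\sigma^2}+\left(\frac2n\right)^{1/2}\right]^2. \tag{11}$$

**Remark 1.** Theorem 4 of [1] states (11) with $b_n^2$ in place of $b_n$, and with no rate assumption on $\delta_n$. The exponent comes from a missed square root in the last step of its proof. That proof also integrates a tail bound that is available at only one level, since changing $M$ changes $\lambda$ and therefore the estimator. Our proof keeps $\lambda$ fixed.

## 4. Counterexamples

In both examples, take
$$p=n,\quad X=\sqrt n\,I_n,\quad\sigma=1,\quad\beta^*=(1,0,\dots,0)^T,\quad q(x)=e^{-x},\quad C_1=M=2,\quad L=\log n.$$
Then $\mu=0$, $z=\varepsilon/\sqrt n$, $t=2\sqrt{(\log n)/n}$ and $\lambda=8t$. For any constants $C_2$ and $C_4$, Conditions 2 and 3 hold for large $n$ with $c=C_3=1$, both in our form and in that of [1]. Also $a_n\to0$ and $b_n\sim2\lambda/e$.

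**Example 1** (The exponent of $b_n$). Let $\widetilde\beta$ be the ordinary lasso with parameter $\lambda$, which soft-thresholds $\beta^*+z$ at $\lambda$. The event $\|z\|_\infty\le t$ has probability at least $1-1/n$. On it, $\widetilde\beta_N=0$ and $|\widetilde\beta_1-1|\le9t$, so Condition 1 holds with $C_2=18$.

On the event $\mathcal E$ of Theorem 1, we have $\widehat\beta_N=0$, $\widehat\beta_1=1+o(1)$ and $w_1=1/e+o(1)$. Hence, on that event,
$$\widehat\sigma^2\ge\frac1n\sum_{i\ge2}\varepsilon_i^2+\left(\frac2e+o(1)\right)\lambda .$$
The first term is $1+O_{\mathbb P}(n^{-1/2})=1+o_{\mathbb P}(\lambda)$. Therefore $\mathbb E(\widehat\sigma^2-1)^2\ge(4/e^2+o(1))\lambda^2$, which has order $(\log n)/n$. Since $b_n^2=o(n^{-1/2})$, the bound printed in Theorem 4 of [1] equals $(2+o(1))/n$. That bound thus fails for every constant $C_4$.

**Example 2** (The role of $\delta_n$). Keep the initial estimator of Example 1, except on an event $A=\{y_2>x_n\}$, where $x_n$ is chosen so that $\mathbb P(A)=1/\log n$. On $A$, put $\widetilde\beta=(n,\dots,n)^T$. Condition 1 still holds.

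By the Chebyshev and Markov inequalities, outside an event of probability at most $12/n$ we have $n/2\le\|\varepsilon\|_2^2\le3n/2$ and $\varepsilon_1^2<n/4$. If $A$ also occurs and $n$ is large, then
$$\widehat\sigma^2\le F(y/\sqrt n)\le2\lambda e^{-n}\|y\|_2\le\tfrac14,$$
whereas $F(\beta)>1/4$ for every $\beta$ with $\beta_N=0$. The conclusions of Theorems 1 and 2 therefore fail with probability at least $1/\log n-12/n$, which eventually exceeds $e^{-L}=1/n$. The mean squared error has order at least $1/\log n$, while the right side of (11) is $O((\log n)/n)$. So $\delta_n$ can be omitted neither from Theorems 1 and 2 with growing $L$, nor from Theorem 3.

## 5. Conclusions and Discussion

Lemma 1 replaces three steps of the earlier arguments.

- **Optimality.** Inequality (4) holds at every point of $\mathbb R^p$. No minimizer has to be characterized, so the subdifferential calculus and the dual certificate disappear.
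- **Uniqueness.** When $\gamma>0$, the same inequality is strict outside the true model. No separate argument is needed to exclude other solutions.
- **Variance.** The lower bound in (5) is the residual variance of least squares on $S$, minus the oracle estimator. It requires no estimate of $\widehat\beta-\beta^*$.

The last point also sharpens the conclusion. On $\mathcal E$, the NALE falls below the oracle by at most $\|P\varepsilon\|_2^2/n$. This variable is distributed as $\sigma^2\chi_s^2/n$, so it carries no factor $\log p$. As in [1], the theoretical value of $\lambda$ involves $\sigma$, and data-driven tuning is not covered.

## 6. Regularity Conditions and Proofs

**Condition 1.** *The probability $\delta_n=\mathbb P(\|\widetilde\beta-\beta^*\|_2>r)$ tends to zero.*

**Condition 2.** *The function $q$ is nonincreasing and $C_3$-Lipschitz, and $q(r)>q_0/2$.*

**Condition 3.** *We have $\lambda_{\min}(G_{SS})\ge c>0$ and $\mu<\lambda q_0/(4a_n)$.*

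These follow from Conditions 1–3 of [1] for large $n$. Condition 3 is stated there with $\min_{j\in N}w_j$ in place of $q_0$, which is a stronger requirement because $w_j\le q_0$. The upper eigenvalue bound assumed there is not used. Our bounds hold at every $n$ for which Conditions 2 and 3 hold.

**Proof of Proposition 1.** With $\theta=\phi\beta$, the objective (1) equals $\frac12\{\phi F(\beta)-\log\phi\}$. For every $\phi>0$, its minimizers in $\beta$ are those of $F$. For fixed $\beta$, it has a minimum in $\phi$ exactly when $F(\beta)>0$, attained at $\phi=1/F(\beta)$. □

**Proof of Lemma 1.** Put $v=X\beta-X\Pi\beta=(I-P)X_N\beta_N$. The residual $y-X\Pi\beta$ differs from $\varepsilon$ by a vector in the column space of $X_S$, and $v$ is orthogonal to that space. Thus
$$\|y-X\beta\|_2^2-\|y-X\Pi\beta\|_2^2=\|v\|_2^2-2\varepsilon^Tv\ge-2n\|z_N\|_\infty\|\beta_N\|_1 .$$
Since $\|G_{SS}^{-1}G_{SN}\beta_N\|_2\le(\mu/c)\|\beta_N\|_1$, the triangle and Cauchy–Schwarz inequalities give
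$$\|w\circ\beta\|_1-\|w\circ\Pi\beta\|_1\ge\Big(\min_{j\in N}w_j-\frac\mu c\|w_S\|_2\Big)\|\beta_N\|_1 .$$
Adding these inequalities with factors $1/n$ and $2\lambda$ proves (4).

The upper bound in (5) is $\inf F\le F(\beta^*)$. If $\gamma\ge0$, then every $\beta$ satisfies
$$F(\beta)\ge F(\Pi\beta)\ge\frac1n\|(I-P)y\|_2^2=\frac1n\|\varepsilon\|_2^2-\frac1n\|P\varepsilon\|_2^2,$$
which is the lower bound. □

**Proof of Theorem 1.** *The event.* Let $\mathcal I=\{\|\widetilde\beta-\beta^*\|_2\le r\}$. On $\mathcal I$, Condition 2 gives
$$\min_{j\in N}w_j>q_0/2,\qquad\|w-w^*\|_2\le C_3r. \tag{12}$$
By (7) and (8), it follows that $\lambda\|w_S\|_2/c\le a_n/4$. Using $\mu a_n<\lambda q_0/4$ and $\lambda q_0>4\sigma t$, we obtain on $\mathcal I$
$$\gamma>\frac{\lambda q_0}{2}-\frac{\lambda q_0}{16}-\|z_N\|_\infty>\frac74\sigma t-\|z\|_\infty. \tag{13}$$
Each $z_j$ is centered Gaussian with variance at most $\sigma^2/n$. A standard normal variable $Z$ satisfies $\mathbb P(|Z|>u)\le\sqrt{2/\pi}\,e^{-u^2/2}/u$ for $u>0$. Since $nt^2\ge2\log2$, a union bound gives
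$$\mathbb P(\|z\|_\infty>x\sigma t)\le\tfrac34\,p\,e^{-x^2(\log p+L)}\qquad(x\ge1). \tag{14}$$
Hence $\mathcal E=\mathcal I\cap\{\|z\|_\infty\le\sigma t\}$ has the stated probability, and $\gamma>0$ on $\mathcal E$.

*The minimizer.* On the subspace $\{\beta_N=0\}$, the function $F$ is continuous and strongly convex, so it has a unique minimizer $\widehat\beta$ there. On $\mathcal E$, Lemma 1 gives $F(\beta)>F(\Pi\beta)\ge F(\widehat\beta)$ whenever $\beta_N\ne0$. Thus $\widehat\beta$ is the unique global minimizer. With $h=\widehat\beta_S-\beta_S^*$, expanding the square yields
$$0\ge F(\widehat\beta)-F(\beta^*)\ge c\|h\|_2^2-2\left(\|z_S\|_2+\lambda\|w_S\|_2\right)\|h\|_2 .$$
Therefore $\|h\|_2\le(2/c)(\sigma\sqrt s\,t+\lambda\|w_S\|_2)\le a_n$, by (7), (8) and (12). □

**Proof of Theorem 2.** Since $\gamma>0$ on $\mathcal E$, it suffices to bound the two ends of (5). On $\mathcal I$, (12) and $r\le a_n$ give
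$$2\lambda\|w\circ\beta^*\|_1\le2\lambda\left(\|w^*\circ\beta^*\|_1+C_3r\|\beta^*\|_1\right)\le b_n. \tag{15}$$
On $\mathcal E$, we have $\|P\varepsilon\|_2^2/n=z_S^TG_{SS}^{-1}z_S\le\sigma^2st^2/c$. This is at most $b_n$, because
$$b_n\ge2\lambda\sqrt s\,a_n\ge8C_1C_4\sigma st^2\ge8\sigma^2st^2/c. \tag{16}$$
This proves (9). □

**Proof of Theorem 3.** Write $D=\widehat\sigma^2-\|\varepsilon\|_2^2/n$, with positive and negative parts $D_+$ and $D_-$. Apply the upper bound in (5), using (15) on $\mathcal I$ and $w_j\le q_0$ on its complement. This gives
$$\mathbb ED_+^2\le b_n^2+4\lambda^2q_0^2\|\beta^*\|_1^2\,\delta_n. \tag{17}$$

Let $B=\{\gamma<0\}$. Since $7/4>\sqrt3$, inequalities (13) and (14) give
$$\mathbb P(B)\le\delta_n+p^{1-3M}\le\delta_n+p^{-2}.$$
Outside $B$, we have $D_-\le\|P\varepsilon\|_2^2/n$, and the right side has second moment $\sigma^4s(s+2)/n^2$.

To handle $B$, let $H$ be the orthogonal projection onto the column space of $X$, which has dimension $k\le\min(n,p)$. Every $\beta$ satisfies $F(\beta)\ge\|(I-H)\varepsilon\|_2^2/n$. Hence $D_-\le\sigma^2V/n$, where $V=\|H\varepsilon\|_2^2/\sigma^2\sim\chi_k^2$. Recall that $\mathbb E(V-k)^4=12k(k+4)\le64k^2$. Put $x=k\sqrt{\mathbb P(B)}$, so that $x^2\le1+n^2\delta_n$. From $V^2\le2k^2+2(V-k)^2$ and the Cauchy–Schwarz inequality,
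$$\mathbb E(V^2\mathbf 1_B)\le2x^2+16x\le10x^2+8\le18+10n^2\delta_n .$$
Since $s(s+2)+18\le21s^2$, we conclude that
$$\mathbb ED_-^2\le\frac{21\sigma^4s^2}{n^2}+10\sigma^4\delta_n. \tag{18}$$
The column normalization forces $c\le1$, so (16) gives $b_n\ge16\sigma^2s(\log p)/n$. As $p\ge2$, the first term in (18) is at most $b_n^2/(2\log p)$. Adding (17) and (18) proves (10).

Finally, let $\kappa=M+p^{1-M}/\log p$. The inequality $e^{-u}\ge1-u$ shows that $\kappa\ge1+1/\log p$. Averaging this with $\kappa\ge M$ gives
$$\kappa\ge1+\frac1{2\log p}+\frac{M-1}2 .$$
Under the additional hypothesis, (10) therefore yields $\mathbb ED^2\le\kappa b_n^2$. Since $\mathbb E\{\|\varepsilon\|_2^2/(n\sigma^2)-1\}^2=2/n$, Minkowski's inequality proves (11). □

## References

1. Wang, X.; Kong, L.; Wang, L. Estimation of error variance in regularized regression models via adaptive lasso. *Mathematics* **2022**, *10*, 1937.
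2. Yu, G.; Bien, J. Estimating the error variance in a high-dimensional linear model. *Biometrika* **2019**, *106*, 533–546.
3. Zou, H. The adaptive lasso and its oracle properties. *J. Am. Stat. Assoc.* **2006**, *101*, 1418–1429.
4. Fan, J.; Fan, Y.; Barut, E. Adaptive robust variable selection. *Ann. Stat.* **2014**, *42*, 324–351.
5. Fan, J.; Lv, J. Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Inf. Theory* **2011**, *57*, 5467–5484.
6. Wainwright, M.J. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory* **2009**, *55*, 2183–2202.
7. Tropp, J.A. Just relax: Convex programming methods for identifying sparse signals in noise. *IEEE Trans. Inf. Theory* **2006**, *52*, 1030–1051; corrigendum, **2009**, *55*, 917–918.
8. Zhou, S.; van de Geer, S.; Bühlmann, P. Adaptive lasso for high dimensional regression and Gaussian graphical modeling. *arXiv* **2009**, arXiv:0903.2515.
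9. Mesforush, S.; Parhi, R. Lasso universality under linearly dependent covariates in the sparse regime. *arXiv* **2026**, arXiv:2608.08390.
10. Ghosh, S.; Gupta, S.; Ghosh, S. L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. *arXiv* **2026**, arXiv:2610.38092.
11. van de Geer, S.; Bühlmann, P. On the conditions used to prove oracle results for the lasso. *Electron. J. Stat.* **2009**, *3*, 1360–1392.
12. Fan, J.; Xue, L.; Zou, H. Strong oracle optimality of folded concave penalized estimation. *Ann. Stat.* **2014**, *42*, 819–849.
13. Fan, J.; Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **2001**, *96*, 1348–1360.
14. Tropp, J.A. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory* **2004**, *50*, 2231–2242.
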